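# When Neuron-wise Learning Rates Diverge: An Exact Threshold for Gaussian Features and an Instability Window for ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated learning with neuron-wise learning rates (FedNLR) lets each client rescale the update of each neuron in its own way. Such rescaling is known to bias the solution when clients disagree, but the bias vanishes when one model fits them all. We show that training can still fail in that case, on typical data, and we determine when.

For noiseless least squares with $n$ samples and $p$ block-structured Gaussian features, in the proportional limit with fixed rates, a finite system of equations gives an exponent whose sign, when nonzero, decides between convergence and divergence. For balanced federations, FedNLR converges if $\kappa\,\mathrm{df}_2<n$ and diverges if $\kappa\,\mathrm{df}_2>n$. Here $\kappa$ is the normalized second moment of the rates and $\mathrm{df}_2$ is an effective dimension of the data. Isotropic features give the divergence window $1/\kappa<n/p<\kappa$.

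We also treat ReLU networks of any fixed depth and widths with many task-irrelevant Gaussian inputs. Under a nondegeneracy condition, the target network is locally repelling on an open range of sample sizes, unless the first-layer rescalings reduce to one common linear map. The negative results hold for every step size with one local step. With $E$ local steps, they hold for all step sizes below $1/E$ outside a set of bounded logarithmic measure.

**CCS Concepts:** • Theory of computation → Machine learning theory.

**Keywords:** Federated Learning; Neuron-wise Learning Rates; Random Matrices

## 1 Introduction

Federated learning (FL) trains one model on data that stay with the clients [1], and its main obstacle is that the clients' data differ. FedNLR [2] addresses this with learning rates alone: a client speeds up the neurons that its data activate and slows down the others. The method needs no extra communication and improves accuracy in experiments. Its key parameter, the ratio $\mu$ between the largest and smallest rate in a layer, is set heuristically.

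Existing theory says little about how large this ratio may be. The analysis in [2] assumes bounded gradients, which excludes least squares. Other work identifies the cost of client-specific rates as a shift of the fixed point [3]. That shift is zero when the clients share a minimizer, which suggests that the rates are harmless for a sufficiently expressive model.

In this paper, we identify a second cost, which survives when the clients agree perfectly. A client measures its errors with its features but moves along rescaled features, and correcting one sample changes the errors on the others. Under a common rescaling these interactions are symmetric, so small steps decrease the loss. Under client-specific rescalings they are asymmetric, and their random fluctuations can reinforce each other. We locate the point at which this happens. Our contributions are:

- We prove an exact threshold for balanced federations with Gaussian features (Theorem 1). Adding correctly labeled data can destroy convergence, and overparameterization need not restore it. The threshold also gives the largest safe $\mu$ in this model.
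- We give a finite test for arbitrary client covariances and rates with a fixed block structure (Theorem 2).
- We prove that, in the network model of Section 6, nondegenerate client-specific rates always create a window of local instability (Theorem 3). All layers are trained, and the rates are recomputed in every round.

## 2 Related Work

Two lines of work are closest to ours.

**Client-specific Learning Rates.** Wang et al. [3] compute the bias caused by local preconditioners and prove convergence when every local map is a contraction. Chen et al. [4] construct a divergent example for unsynchronized adaptive rates. Recent methods reduce the mismatch between preconditioners and bound its effect from above [5, 6]. Boudou et al. [7] show that only affine gradient aggregation always preserves monotonicity. Client-specific *scalar* steps can converge exactly under interpolation [8].

**Non-Hermitian Random Matrices.** Akemann, Byun and Kang [9] show that the spectrum of a product of two correlated complex Gaussian matrices fills an ellipse. Our isotropic window matches their ellipse at correlation $\kappa^{-1/2}$, although our second factor is a deterministic rescaling of the first. Related transitions have been derived for ecosystems and associative memories [10, 11]. For block-structured matrices, Alt et al. [12] confine the eigenvalues to a deterministic set, and Alt and Krüger [13] show that this set is filled when the entries are independent. Limiting eigenvalue distributions and least singular value bounds are now available for general matrix polynomials [14, 15]. Here we must also show that the edge of the set is attained, even after a low-rank perturbation.

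To our knowledge, earlier FL work gives no threshold for these rates on typical data, and the anisotropic law and the network theorem are new.

## 3 Problem Formulation and Preliminaries

**Problem Formulation.** Client $k\in\{1,\dots,K\}$ holds $n_k$ of the $n$ samples, with labels $y_i=f(\mathbf w^*,x_i)$. The loss is

$$F=\sum_k\frac{n_k}{n}F_k,\qquad F_k(\mathbf w)=\frac1{2n_k}\sum_{i\in k}\big(f(\mathbf w,x_i)-y_i\big)^2 .$$

In round $r$, every client starts from the global model $\mathbf w_r$ and takes $E$ steps $\mathbf w\leftarrow\mathbf w-\eta\mathbf D_k\nabla F_k(\mathbf w)$. The server averages the results with weights $n_k/n$.

We call the positive diagonal matrix $\mathbf D_k$ the client's *table*. In FedNLR, the rates of a layer have mean one and are proportional to $\mu^{(\bar h_m-\bar h_{\min})/(\bar h_{\max}-\bar h_{\min})}$, where $\bar h_m$ is the mean activation of neuron $m$ on the client's data.

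**Gaussian features.** In Sections 4 and 5, $f(\mathbf w,x)=\langle\mathbf w,x\rangle$ and the tables are fixed in time. The $p=qd$ parameters form $q$ groups of size $d$. There are finitely many sample *types* $\tau$, each belonging to one client. Type $\tau$ has $\alpha_\tau d+O(d^{2/3})$ independent samples from $N(0,S_\tau\otimes I_d)$, and its client has table $D_\tau\otimes I_d$. The numbers $\alpha_\tau>0$ and the $q\times q$ matrices $S_\tau\succeq0$ and $D_\tau$ are fixed. Put $\alpha=\sum_\tau\alpha_\tau$.

Let $J$ have rows $x_i^\top/\sqrt d$, and let $T$ have the same rows multiplied by their tables. With $A=T^\top J$, a round with $E=1$ multiplies $\mathbf w-\mathbf w^*$ by $I-(\eta d/n)A$.

"With high probability" (w.h.p.) refers to $d\to\infty$. Positive constants $c,C$ do not depend on $d$ or $E$, and $\rho$ denotes spectral radius. A subset of $(0,1/E)$ is *ample* if it contains an interval $(0,\eta_0)$ and its complement in $(0,1/E)$ has $\int d\eta/\eta\le C$. The set and $\eta_0$ may depend on $E$ and on the data.

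**Definition 1.** *FedNLR **converges** if, w.h.p., $F(\mathbf w_r)\le Ce^{-c\eta Er}F(\mathbf w_0)$ for all $E$, $0<\eta\le c/E$, $\mathbf w_0$ and $r$. It **diverges** if, w.h.p., $F(\mathbf w_r)\to\infty$ for almost every $\mathbf w_0$ in both of the following cases:*

*(a) $E=1$, with any schedule $\eta_r\ge0$ such that $\sum_r\eta_r=\infty$;*

*(b) any $E$, with any constant $\eta$ in an ample set.*

## 4 Divergence Window

We begin with federations in which the tables average out, so that no neuron or client is favored overall.

**Definition 2.** *A federation is **balanced** if there are a symmetric $\Sigma\succ0$ and a number $\kappa$ such that*

$$\sum_\tau\alpha_\tau D_\tau S_\tau=\alpha\Sigma,\qquad \sum_\tau\alpha_\tau D_\tau S_\tau D_\tau=\alpha\kappa\Sigma,$$

*and $\operatorname{tr}(\Pi S_\tau)=\operatorname{tr}(\Pi D_\tau S_\tau)=\operatorname{tr}(\Pi\Sigma)$ for every $\tau$ and every eigenprojection $\Pi$ of $\Sigma$.*

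Cauchy–Schwarz gives $\kappa\ge1$. Writing $\kappa=1/\cos^2\vartheta$, the angle $\vartheta$ is the $L^2$ angle between a feature vector and its rescaling. The expectation of $A$ is asymptotically $\alpha\Sigma\otimes I_d\succ0$, so any instability comes from sampling fluctuations.

Let $\delta_j(\nu)=\operatorname{tr}\Sigma^j(\Sigma+\nu)^{-j}$, and let $\nu_0\ge0$ solve $\delta_1(\nu_0)=\min(\alpha,q)$. Then $\mathrm{df}_2=d\,\delta_2(\nu_0)$ is the second degrees of freedom of ridgeless regression [17].

**Theorem 1.** *In a balanced federation with Gaussian features, FedNLR converges if $\kappa\,\delta_2(\nu_0)<\alpha$ and diverges if $\kappa\,\delta_2(\nu_0)>\alpha$.*

The proof is in Section 5.

**Example 1.** Take $M$ equally large clients and a fixed $\Lambda\succ0$. With indices modulo $M$, let

$$S_k=\operatorname{diag}(h_{m-k})_m\otimes\Lambda,\qquad D_k=\operatorname{diag}(g_{m-k})_m\otimes I .$$

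Each client thus has its own highly active neurons and its own fast neurons. Normalize $h_m$ and $g_mh_m$ to have mean one. The federation is balanced with $\Sigma=I_M\otimes\Lambda$, and $\kappa$ is the mean of $g_m^2h_m$.

*Isotropic features.* If $\Lambda=1$, then $\mathrm{df}_2/n\to\min(n/p,\,p/n)$. FedNLR therefore diverges for

$$1/\kappa<n/p<\kappa$$

and converges outside the closure of this window. For instance, let $h\equiv1$ and let each of five clients speed up one fifth of the neurons by $\mu=4$. The window is then $0.64<n/p<1.5625$.

*Power-law features.* Let $\Lambda=\operatorname{diag}(j^{-\beta})_{j\le N}$ with $\beta>1$. As $N\to\infty$ and then $\alpha\to\infty$, Riemann sums give

$$\frac{\delta_2(\nu_0)}{\alpha}\to\frac{\int_0^\infty(1+x^\beta)^{-2}dx}{\int_0^\infty(1+x^\beta)^{-1}dx}=1-\frac1\beta .$$

So if $\beta\sin^2\vartheta>1$, then for each large $\alpha$, FedNLR diverges for all large $N$. Divergence persists at arbitrarily large $p/n$.

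## 5 Methodology

We now give a test that needs no symmetry. For $u,v\in\mathbb C$, consider the following equations in nonzero numbers $a_\tau$ and an invertible $q\times q$ matrix $B$:

$$a_\tau^{-1}=u+\operatorname{tr}(BD_\tau S_\tau),\qquad B^{-1}=vI+\sum_\tau\alpha_\tau a_\tau D_\tau S_\tau. \tag{1}$$

They describe the mean response to a perturbation. Fluctuations pass between types through the matrix

$$\mathcal F_{\tau\sigma}=|a_\tau|^2\alpha_\sigma N_{\tau\sigma},\qquad N_{\tau\sigma}=\|S_\tau^{1/2}BD_\sigma S_\sigma^{1/2}\|_F^2 .$$

**Definition 3.** *A solution of (1) is **stable** if $\rho(\mathcal F)<1$. A number $t\in\mathbb C$ is **regular** if $(u,v)=(t,1)$ or $(1,t)$ has a stable solution. Let $\lambda_*$ be the supremum of $\operatorname{Re}t$ over irregular $t$.*

For $t\ne0$ the two choices are equivalent, through $(a,B)\mapsto(ta,B/t)$.

**Theorem 2.** *With Gaussian features, FedNLR converges if $\lambda_*<0$ and diverges if $\lambda_*>0$. In the second case, the largest real part of an eigenvalue of $-A$ tends to $\lambda_*$ in probability.*

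The proof is in Appendix A. The main step is to produce an eigenvalue near the rightmost irregular point. The resolvent is bounded to the right of that point, is at least $d^c$ at the point, and is at most polynomial on average nearby. Without a nearby eigenvalue, these three facts contradict the maximum principle.

*Proof of Theorem 1.* Let $\sigma_1,\dots,\sigma_q$ be the eigenvalues of $\Sigma$. For $\nu\notin\{0,-\sigma_1,\dots,-\sigma_q\}$, put $a_\tau=1/(\alpha\nu)$ and $B=\nu(\Sigma+\nu)^{-1}$. By Definition 2, this solves (1) at $(t(\nu),1)$, and all rows of $\mathcal F$ have the same sum. Explicitly,

$$t(\nu)=\nu\big(\alpha-\delta_1(\nu)\big),\qquad \rho(\mathcal F)=\frac\kappa\alpha\sum_j\frac{\sigma_j^2}{|\sigma_j+\nu|^2}. \tag{2}$$

Let $\nu_*>-\min_j\sigma_j$ be the unique root of $\kappa\delta_2(\nu_*)=\alpha$, and let $t_*=t(\nu_*)$.

Suppose $\operatorname{Re}t>t_*$. The map

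$$\nu\mapsto\frac1\alpha\Big(t+\sum_j\Big(\sigma_j-\frac{\sigma_j^2}{\sigma_j+\nu}\Big)\Big)$$

sends $\{\operatorname{Re}\nu\ge\nu_*\}$ into a bounded subset of $\{\operatorname{Re}\nu>\nu_*\}$. By Brouwer's theorem it has a fixed point, which satisfies $t(\nu)=t$. If $\nu\ne0$, then (2) shows that $t$ is regular. If $\nu=0$, then $t=0$ and $\kappa q<\alpha$. In that case $a_\tau=1-q/\alpha$ and $B=((\alpha-q)\Sigma)^{-1}$ solve (1) at $(1,0)$ with $\rho(\mathcal F)=\kappa q/\alpha<1$. Hence $\lambda_*\le t_*$.

If $t_*>0$, then $t_*$ is irregular. Otherwise, by Lemma 4, the solutions (2) with real $\nu\downarrow\nu_*$ would converge to a stable solution, whereas their spectral radii tend to one. So $\lambda_*=t_*$ in this case.

If $\kappa\delta_2(\nu_0)>\alpha$, then $\nu_*>\nu_0\ge0$ and $\delta_1(\nu_*)<\alpha$, so $\lambda_*=t_*>0$. If $\kappa\delta_2(\nu_0)<\alpha$, then $\nu_*<\nu_0$. Since $t(\nu_0)=0$ and $t'=\alpha-\delta_2>0$ on $(\nu_*,\infty)$, we get $\lambda_*\le t_*<0$. Theorem 2 completes the proof. □

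**Choosing the ratio.** For a balanced federation with $\alpha<q$, let $\omega=(1-\delta_2(\nu_0)/\alpha)^{-1}$. This is the overfitting coefficient, which measures how much interpolation amplifies label noise [18]. The divergence condition becomes

$$\omega\sin^2\vartheta>1 .$$

If every table has ratio at most $\mu$, Kantorovich's inequality gives $\sin\vartheta\le(\mu-1)/(\mu+1)$. FedNLR therefore converges whenever

$$\mu<\frac{\sqrt\omega+1}{\sqrt\omega-1}.$$

Any ratio strictly above this bound can fail. To see this, take Example 1 with $h\equiv1$ and two rates, the larger one on a fraction close to $1/(1+\mu)$ of the neurons.

## 6 Theoretical Analysis of Deep Networks

Consider a fully connected network with scalar output, fixed depth and widths, and continuous activations with finitely many linear pieces, such as ReLU. Its first layer has $M\ge2$ neurons. All parameters are trained.

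**Assumption 1 (Data and Rates).** *Client $k$ has $\beta_kd+O(1)$ independent inputs $x=(z,\xi)$, with $\beta_k>0$. The signal $z$ has fixed dimension and a fixed, bounded, client-dependent law. The remainder $\xi\sim N(0,\Lambda\otimes I_d)$ is independent of $z$. The target $\mathbf w^*$ is a fixed network with zero weights on $\xi$, and almost surely none of its preactivations is at a kink. Each client's rates are a positive function of its mean activations, Lipschitz near their population values at $\mathbf w^*$.*

FedNLR's rule qualifies unless some layer with several neurons has all its population means equal at a client.

The *gate* $s\in\mathbb R^M$ of a sample is the gradient of the output with respect to the first-layer preactivations at $\mathbf w^*$. It takes finitely many values. A type is now a pair (client, gate) of positive probability. The gradient with respect to the weights on $\xi$ is $s\otimes\xi$. We therefore define $\lambda_*$ from $S_\tau=s_\tau s_\tau^\top\otimes\Lambda$ and the first-layer population tables.

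Types with $s_\tau=0$ do not affect the regularity of $t\neq0$, and we omit them. Write $\alpha_\tau=\alpha\pi_\tau$ for the others. We vary $\alpha$ by scaling all $\beta_k$ together.

**Assumption 2 (Spread Gates).** *We have $\Lambda=1$. For every subspace $0\ne U\subsetneq\mathbb R^M$, the sets $\{\tau:s_\tau\in U\}$ and $\{\tau:D_\tau s_\tau\in U\}$ each have $\pi$-mass less than $\dim U/M$.*

This says that no part of the first layer runs out of capacity before the whole layer does, at $\alpha=M$.

We call $\mathbf w^*$ *repelling* if two things hold. First, it has a neighborhood that almost every trajectory started there leaves. Second, from starting points arbitrarily close to $\mathbf w^*$, the loss climbs to a fixed positive level. The neighborhood and the level may depend on the data, $\eta$ and $E$.

**Theorem 3.** *Let Assumption 1 hold.*

*(i) If $\lambda_*>0$, then w.h.p. $\mathbf w^*$ is repelling for $E=1$ and every $\eta>0$, and for every $E$ and every $\eta$ in an ample set.*

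*(ii) Let Assumption 2 hold as well. Suppose that no invertible matrix $P$ makes $D_\tau s_\tau$ parallel to $Ps_\tau$ for all $\tau$. Then there is $\varepsilon>0$ such that $\lambda_*>0$ whenever $|\alpha-M|<\varepsilon$.*

The proof is in Appendix B. The hypothesis on $P$ holds as soon as two clients share one gate and rescale it in nonparallel directions. In contrast, suppose the full tables are proportional across clients, as in FedAvg. Then for small $\eta$ the linearized round is similar to a symmetric matrix with spectrum in $[0,1]$, at every sample size.

**Example 2.** Take a two-layer ReLU target with nonzero output weights, and let $\Lambda=1$. At each client, let the preactivations be independent and symmetric, with client-dependent scales. The activation pattern is then uniform on $\{0,1\}^M$. A subspace of dimension $j$ contains at most $2^j$ patterns, and $(2^j-1)/(2^M-1)<j/M$ for $0<j<M$. So Assumption 2 holds. All clients share the fully active pattern, so a window exists *whenever two first-layer tables are not proportional*.

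**Example 3.** Take the target $\sum_m|z_m|$ and $M$ equally large clients. At client $k$, let the $z_m$ be independent and uniform on $[-h_{m-k},h_{m-k}]$, with the $h_m>0$ not all equal. FedNLR's rule produces cyclic shifts of one table $g$, and the gates are uniform on $\{\pm1\}^M$. The federation is balanced with $\Sigma=I_M\otimes\Lambda$ and $\kappa=M^{-1}\sum_mg_m^2$. Part (i) therefore applies throughout the divergence region of Theorem 1.

## 7 Conclusion

Client-specific neuron-wise rates can destabilize training even when one model fits every client and the rates average out. For balanced Gaussian federations, the threshold is $\kappa\,\mathrm{df}_2=n$. For the networks of Section 6, a window of instability appears unless the rescalings reduce to a common map.

Several cases remain open. Our test is silent when $\lambda_*=0$. For $E>1$, the divergence results do not cover $\eta\ge1/E$ or the step sizes outside the ample set. For networks we prove local instability only, with no matching convergence theorem. All results use the squared loss, and we have run no experiments.

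## A Proof of Theorem 2

Put $G=JT^\top$, which has the same nonzero eigenvalues as $A$. Standard Gaussian norm bounds give $\|J\|,\|T\|\le C$ w.h.p. For use in Appendix B, we allow the actual tables to be $D_\tau+O(d^{-1/3})$. We also let $Z$ be any deterministic $n\times n$ matrix whose rank and norm are at most a constant. All estimates are uniform in these choices.

### A.1 Lemmas

**Lemma 4.** *Each $(u,v)$ has at most one stable solution, and such a solution extends holomorphically to stable solutions nearby. For large $|t|$, the pair $(t,1)$ has a stable solution, with $ta_\tau\to1$ and $B\to I$. In particular, the irregular set is compact.*

*Proof.* Let $(a,B)$ and $(a',B')$ be stable solutions. Subtracting their equations gives $a-a'=\mathcal J(a-a')$, where

$$\mathcal J_{\tau\sigma}=a_\tau a'_\tau\alpha_\sigma\operatorname{tr}(BD_\sigma S_\sigma B'D_\tau S_\tau).$$

Cauchy–Schwarz gives $|\mathcal J_{\tau\sigma}|^2\le\mathcal F_{\tau\sigma}\tilde{\mathcal F}_{\tau\sigma}$, where $\tilde{\mathcal F}_{\tau\sigma}=|a'_\tau|^2\alpha_\sigma N'_{\sigma\tau}$. The matrix $\tilde{\mathcal F}$ is diagonally similar to $\mathcal F'^\top$. Cauchy–Schwarz over paths now gives

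$$|(\mathcal J^k)_{\tau\sigma}|^2\le(\mathcal F^k)_{\tau\sigma}(\tilde{\mathcal F}^k)_{\tau\sigma}\to0 .$$

So $\rho(\mathcal J)<1$ and $a=a'$.

Eliminating $B$ turns (1) into a fixed-point equation for $a$, whose Jacobian is $\mathcal J$ with $a'=a$. The implicit function theorem therefore applies. For large $|t|$, the fixed-point map is a contraction on $\{\max_\tau|a_\tau|\le2/|t|\}$, and $\mathcal F=O(|t|^{-2})$. □

We next linearize the resolvent. Let

$$L_0=uI_n\oplus vI_p,\qquad X=\begin{pmatrix}0&J\\-T^\top&0\end{pmatrix}=\sum_j\gamma_jX_j,$$

where the $\gamma_j$ are the $np$ standard Gaussians that generate the samples.

Let $\mathcal B$ be the algebra of pairs $b=((x_\tau)_\tau,V)$, embedded as $\operatorname{diag}(x_{\tau(i)})\oplus(V\otimes I_d)$. Its dimension is fixed. Let $\langle Y\rangle\in\mathcal B$ record the normalized traces of the diagonal type blocks of $Y$ and of its $d\times d$ parameter blocks. This map is positive and contractive, and $\langle bY\rangle=b\langle Y\rangle$. Define

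$$\Gamma b=-\Big(\operatorname{tr}(VD_\tau S_\tau),\ \sum_\tau\alpha_\tau x_\tau D_\tau S_\tau\Big),\qquad \Gamma_1b=\Big(\operatorname{tr}(VS_\tau),\ \sum_\tau\alpha_\tau x_\tau D_\tau S_\tau D_\tau\Big).$$

Let $\dagger$ denote the adjoint for the inner product $\sum_\tau\alpha_\tau\bar x_\tau x'_\tau+\operatorname{tr}V^*V'$. For deterministic $Y$, up to errors of norm $O(d^{-1/3}\|Y\|)$,

$$\mathbb E\,XYX=\Gamma\langle Y\rangle,\qquad \mathbb E\,XYX^*=\Gamma_1\langle Y\rangle,\qquad \mathbb E\,X^*YX=\Gamma_1^\dagger\langle Y\rangle. \tag{3}$$

Indeed, the blocks of $J$ and $T$ are linear combinations of boundedly many independent matrices $\Xi$ with independent $N(0,1/d)$ entries. For these, $\mathbb E\,\Xi Y\Xi^\top$ and $\mathbb E\,\Xi^\top Y\Xi$ equal $(\operatorname{tr}Y/d)I$, while $\mathbb E\,\Xi Y\Xi=Y^\top/d$.

With $m=(a,B)$, system (1) reads $m^{-1}=L_0-\Gamma m$. The positive map $\mathcal Kb=m(\Gamma_1b)m^*$ exchanges the two components of $\mathcal B$, and its square acts on the first component as $\mathcal F$. Thus stability is equivalent to $\rho(\mathcal K)<1$.

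**Lemma 5.** *If $(t,1)$ has a stable solution for all $t$ in a fixed closed set, then w.h.p. $\|(t+G)^{-1}\|\le C$ on that set. The same holds for $(1,t)$ and $(t+A)^{-1}$.*

*Proof.* Let $\ell_j$ be creation operators on the full Fock space, so that $\ell_i^*\ell_j=\delta_{ij}$. Put

$$L_{\rm free}=L_0\otimes1+\sum_jX_j\otimes(\ell_j+\ell_j^*).$$

We factor this operator, in the spirit of [19]. For a stable solution $m$, let $Y=\sum_jmX_j\otimes\ell_j$ and $Y'=\sum_jX_jm\otimes\ell_j^*$. By (3),

$$(1+Y')(m^{-1}\otimes1)(1+Y)=L_{\rm free}+o(1).$$

For fixed $k$, (3) also gives $\|Y^k\|^2\to\|(\mathcal K^\dagger)^kI\|$ and $\|Y'^k\|^2\to\|\tilde{\mathcal K}^kI\|$. Here $\tilde{\mathcal K}b=\Gamma_1(mbm^*)$ is similar to $\mathcal K$. Both limits are below $1/4$ for some $k$, so Neumann series give $\|L_{\rm free}^{-1}\|\le C$.

We use the following case of [16, Theorem 2.1]. Let $H_0+\sum_j\gamma_jH_j$ be self-adjoint of size $O(d)$, with $\|\sum_jH_j^2\|=O(1)$ and entry covariance of norm $O(1/d)$. Then w.h.p. its spectrum lies within $o(1)$ of the spectrum obtained by replacing each $\gamma_j$ by $\ell_j+\ell_j^*$. Applied to the self-adjoint dilation of $L_0+X$, this gives $\|(L_0+X)^{-1}\|\le C$ w.h.p.

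The required resolvent is a diagonal block of this inverse. A bound at one point extends to a fixed disc by a Neumann series. Finitely many discs cover any bounded part of the set, and the claim is immediate for large $|t|$. □

**Lemma 6.** *If $t\ne0$ is irregular, then w.h.p. $\|(t+G+Z)^{-1}\|\ge d^{c}$.*

*Proof.* Take $(u,v)=(t,1)$. For $\Theta\ge1$, let $e(\Theta)$ be the minimum of

$$\|(L_0-\Gamma m)m-I\|+\|(L_0-\Gamma m)b-(I+\Gamma_1b)m^*\|$$

over $m,b\in\mathcal B$ with $\|m\|\le\Theta$ and $0\preceq b\preceq\Theta^2I$. This function does not depend on $d$.

Suppose $e(\Theta)=0$. Then $m$ solves (1) and $b=mm^*+\mathcal Kb$. Hence $b\succ0$ and $\mathcal Kb\preceq(1-c)b$, so $m$ is stable, a contradiction. Thus $e$ is positive, nonincreasing and semialgebraic. A semialgebraic function of one variable grows at most polynomially [20, §2.6]. Applying this to $1/e$ gives $e(\Theta)\ge c\,\Theta^{-C}$.

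Now let $L=L_0+X+(Z\oplus0)$ and $\epsilon=d^{-1/12}$, and put

$$Q=\begin{pmatrix}-i\epsilon&L\\L^*&-i\epsilon\end{pmatrix}^{-1}.$$

Its blocks satisfy $LQ_{2k}-i\epsilon Q_{1k}=\mathbf 1_{k=1}I$ and

$$\partial_{\gamma_j}Q_{2k}=-Q_{21}X_jQ_{2k}-Q_{22}X_j^*Q_{1k}.$$

The matrix $Z$ contributes $O(1/(d\epsilon))$ to normalized traces. Gaussian integration by parts and (3) therefore show that

$$\mathcal R_k=(L_0-\Gamma\langle Q_{21}\rangle)\langle Q_{2k}\rangle-(i\epsilon+\Gamma_1\langle Q_{22}\rangle)\langle Q_{1k}\rangle-\mathbf 1_{k=1}I$$

has mean $O(d^{-1/3}\epsilon^{-2})=O(\epsilon^2)$. As a function of $(\gamma_j)$, it has Lipschitz constant $O(d^{-1/2}\epsilon^{-3})=O(\epsilon^3)$. By Gaussian concentration, $\mathcal R_k=O(\epsilon^2)$ w.h.p.

We may assume that $L$ is invertible. Put $\Theta=\max(1,\|L^{-1}\|)$, $m=\langle Q_{21}\rangle$ and $b=\langle(L^*L+\epsilon^2)^{-1}\rangle$. This pair is admissible for $e(\Theta)$. Moreover, $\langle Q_{12}\rangle=m^*$, $\langle Q_{22}\rangle=i\epsilon b$ and $\|Q_{11}\|\le\epsilon\Theta^2$. The bounds on $\mathcal R_1$ and $\mathcal R_2/\epsilon$ give $e(\Theta)\le C\epsilon\Theta^4$, so $\Theta\ge d^c$. Finally, block inversion gives $\Theta\le C(1+\|(t+G+Z)^{-1}\|)$. □

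Write $R(t)=(t+G)^{-1}$ and $\Delta(t)=\det(I+R(t)Z)$. Since $Z$ has bounded rank, Woodbury's identity and Cramer's rule give

$$\psi(t):=\log^+\|(t+G+Z)^{-1}\|\le C+C\log^+\|R(t)\|+\log^+|1/\Delta(t)|. \tag{4}$$

**Lemma 7.** *For a fixed closed disc $\mathcal D$ not containing $0$, the area integral $(\log d)^{-1}\int_{\mathcal D}\psi$ is bounded in probability.*

*Proof.* Call a random variable $Y$ *tame* if $\mathbb E|Y|^c\le d^C$, uniformly in $t\in\mathcal D$. Sums of polynomially many uniformly tame variables are tame, as are products of boundedly many. We first show that $\|R(t)\|$ is tame. All principal minors of $t+G$ are nonzero polynomials, so they are almost surely nonzero.

Fix two samples of the same type, generated by standard Gaussian vectors $x,y\in\mathbb R^p$, and condition on the rest. By the Schur complement formula, their $2\times2$ block of $R$ is the inverse of

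$$\begin{pmatrix}t+x^\top Hx&x^\top Hy\\y^\top Hx&t+y^\top Hy\end{pmatrix}$$

for a fixed complex matrix $H$. Let $\phi(x,y)$ be the determinant, and let $\Omega=\max|\phi|$ over $\{0,1\}^{2p}$. Expanding in Hermite polynomials gives $\Omega\le Cp^2\|\phi\|_{L^2}$.

Evaluating $\phi$ at $(0,0)$, $(e_i,0)$, $(e_i+e_j,0)$ and $(e_i,e_j)$ gives, in turn,

$$\Omega\ge c,\qquad H_{ii}=O(\Omega),\qquad H_{ij}+H_{ji}=O(\Omega),\qquad H_{ij}H_{ji}=O(\Omega^2).$$

So every $H_{ij}=O(\Omega)$, and each entry of the displayed matrix has $L^2$ norm at most $d^C\|\phi\|_{L^2}$.

For real Gaussian polynomials of degree at most four, the Carbery–Wright inequality [21] states that $\mathbb P(|\phi|\le\epsilon\|\phi\|_{L^2})\le C\epsilon^{1/4}$. We apply it to the real or imaginary part of $\phi$, whichever has larger norm. By Cauchy–Schwarz, each entry of the inverse then has $1/10$-th moment at most $d^C$. Hence the norm of the whole type block $R_{\tau\tau}$ is tame.

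If $R'$ is the resolvent with type $\tau$ deleted, block inversion gives

$$\|R\|\le\|R'\|+(1+\|R'\|\|G\|)^2\|R_{\tau\tau}\|.$$

Induction on the number of types shows that $\|R\|$ is tame. By Jensen's inequality, $\mathbb E\log^+\|R(t)\|\le C\log d$.

It remains to treat $\Delta$. Let $\chi$ be the mean of the $\gamma_j^2$. It has density at most $Cd$, lies in $[1/2,2]$ w.h.p., and is independent of $\hat G=G/\chi$. Substituting $t=\chi s$ gives $\Delta=\prod_l(1+\omega_l/\chi)$, with boundedly many factors and with $\omega_l$ depending only on $s$ and $\hat G$. The density bound gives $\mathbb E_\chi\log^+(1/|\chi+\omega_l|)\le C\log d$. On the event $\chi\in[1/2,2]$, the variable $s$ ranges over a bounded set and the Jacobian is at most $4$. So on that event, $\int_{\mathcal D}\log^+|1/\Delta|$ has expectation $O(\log d)$. Now use (4) and Markov's inequality. □

**Lemma 8.** *Let $\lambda_*>0$ and $0<\varrho<\lambda_*/3$. Then w.h.p. $-(G+Z)$ has an eigenvalue with real part greater than $\lambda_*-3\varrho$.*

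*Proof.* Choose an irregular $t_0$ with $\operatorname{Re}t_0=\lambda_*$. Let $\mathcal N$ be the event that no such eigenvalue exists. On $\mathcal N$, the function $\psi$ is subharmonic for $\operatorname{Re}t>\lambda_*-3\varrho$.

Fix $\epsilon>0$. By Lemma 7 and the sub-mean inequality, there is $C_\epsilon$ such that, on $\mathcal N$ and outside an event of probability $\epsilon+o(1)$,

$$\psi(t)\le C_\epsilon\log d\qquad\text{for }|t-t_0|\le\varrho .$$

Fix $\delta\in(0,\varrho)$. By Lemma 5, w.h.p. $\|R\|$ and $|\Delta|$ are bounded on $\operatorname{Re}t\ge\lambda_*+\delta/2$. Also $|\Delta|\ge1/2$ at a fixed large $t$, and on $\mathcal N$ the function $\Delta$ has no zeros in this half-plane. Harnack's inequality for $\log(C/|\Delta|)$, together with (4), gives $\psi\le C_\delta$ on the chord $\operatorname{Re}t=\lambda_*+\delta$ of the disc.

Apply the maximum principle in $\{|t-t_0|<\varrho,\ \operatorname{Re}t<\lambda_*+\delta\}$. Let $\varpi(\delta)$ be the harmonic measure of the circular arc seen from $t_0$. Then

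$$\psi(t_0)\le C_\delta+\varpi(\delta)\,C_\epsilon\log d .$$

As $\delta\to0$ the chord approaches $t_0$, so $\varpi(\delta)\to0$. For a small fixed $\delta$, the bound contradicts Lemma 6. Hence $\limsup\mathbb P(\mathcal N)\le\epsilon$ for every $\epsilon$. □

### A.2 Proof of Theorem 2

Let $J_k,T_k$ be the rows belonging to client $k$, and put $\zeta=\eta E$. One round multiplies $\mathbf e=\mathbf w-\mathbf w^*$ by

$$\mathcal W(\zeta)=\sum_k\frac{n_k}n\Big(I-\frac{\eta d}{n_k}T_k^\top J_k\Big)^E=I-\frac{\zeta d}{n}T^\top WJ, \tag{5}$$

where

$$W=\bigoplus_k\frac1E\sum_{j=0}^{E-1}\Big(I-\frac{\eta d}{n_k}J_kT_k^\top\Big)^j .$$

For complex $|\zeta|\le1$, we have $W=I+O(|\zeta|)$ uniformly in $E$. Also $F=\frac d{2n}\|J\mathbf e\|^2$.

*Convergence.* Let $\lambda_*<0$, and suppose first that $(0,1)$ has a stable solution. Lemma 5 bounds $(t+G)^{-1}$ on $\operatorname{Re}t\ge0$. A Neumann series then bounds $(t+GW)^{-1}$ on $\operatorname{Re}t\ge-c$ for small $\zeta$. Cauchy's formula on the boundary of $\{\operatorname{Re}\lambda\ge c,\ |\lambda|\le C\}$ gives

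$$\big\|(I-\tfrac{\zeta d}nGW)^r\big\|\le Ce^{-c\zeta r}$$

for $\zeta$ below a constant. This matrix maps $J\mathbf e_0$ to $J\mathbf e_r$, which proves convergence.

If instead $(1,0)$ has a stable solution, the same argument for $T^\top WJ$ gives $\|\mathbf e_r\|\le Ce^{-c\zeta r}\|\mathbf e_0\|$. We conclude using $\|\mathbf e_0\|\le C\|A\mathbf e_0\|\le C\|J\mathbf e_0\|$.

*Divergence.* Let $\lambda_*>0$. Lemmas 5 and 8 give the limit of the largest real part. Let $t$ be an eigenvalue of $-A$ with $\operatorname{Re}t>0$, and let $l^*$ be a left eigenvector. For $E=1$,

$$|l^*\mathbf e_r|\ge|l^*\mathbf e_0|\prod_{j<r}\big(1+\eta_j\tfrac dn\operatorname{Re}t\big).$$

This tends to infinity unless $\mathbf e_0$ lies in a proper subspace. Since $l^*\mathbf e$ is a linear function of $J\mathbf e$, case (a) follows.

For general $E$, let $\varphi(\zeta)$ be the largest real part of an eigenvalue of the matrix polynomial $(\mathcal W(\zeta)-I)/\zeta$. It is continuous, with $\varphi(0)\ge c$ and $\varphi\le C$ on the unit disc. Vesentini's theorem [22, §6.4] says that $\log\rho$ of a holomorphic matrix function is subharmonic. Applying it to the exponential of this polynomial shows that $\varphi$ is subharmonic.

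Beurling's estimate [23] states that if such a function is nonpositive on $\mathcal I\subset(0,1)$, then

$$\varphi(0)\le C_0\exp\Big(-\frac12\int_{\mathcal I}\frac{d\zeta}\zeta\Big)\max_{|\zeta|=1}\varphi$$

with an absolute constant $C_0$. So $\{\eta\in(0,1/E):\varphi(\eta E)>0\}$ is ample. On this set, $\mathcal W$ has an eigenvalue with real part greater than one. By (5), its left eigenvector again factors through $J$, which proves case (b). □

## B Proof of Theorem 3

### B.1 Proof of Part (i)

Condition on all signals $z_i$. By Hoeffding's inequality, w.h.p. the type counts are $\alpha_\tau d+O(d^{2/3})$, and the tables at $\mathbf w^*$ are within $O(d^{-1/3})$ of their population values.

Form $\tilde J$ and $\tilde T$ from the gradients of $f$ in all parameters at $\mathbf w^*$. The weights on $\xi$ give the Gaussian matrices $J$ and $T$. There are only boundedly many other parameters, and their gradients are bounded functions of $z_i$. Therefore $\tilde J\tilde T^\top=G+Z$, with $Z$ as in Appendix A. Samples with zero gate are kept here, as types with $S_\tau=0$.

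Near $\mathbf w^*$, the gradients $\nabla F_k$ are smooth and the tables are Lipschitz. All gradients vanish at $\mathbf w^*$. So one round maps $\mathbf e$ to $\mathcal W\mathbf e$ plus a remainder whose Lipschitz constant tends to zero on shrinking balls. Here $\mathcal W$ is (5) with $\tilde J,\tilde T$ in place of $J,T$. By Lemma 8 and the divergence argument in A.2, $\rho(\mathcal W)>1$ for all the stated $E$ and $\eta$.

Split $\mathbf e=\mathbf e_u+\mathbf e_c$ along the eigenvalues of modulus greater than one and at most one. Choose norms and $\epsilon>0$ such that $\mathcal W$ expands $\mathbf e_u$ by at least $1+3\epsilon$ and $\mathbf e_c$ by at most $1+\epsilon$. Use the maximum of the two norms.

Since $\mathcal W$ fixes $\ker\tilde J$, the map $\tilde J$ is injective on the expanding subspace. So for a small $\theta\in(0,1)$, the loss is at least a positive multiple of $\|\mathbf e\|^2$ on the cone $\|\mathbf e_c\|\le\theta\|\mathbf e_u\|$ near $0$.

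Take a closed ball on which this bound holds and the remainder is $\epsilon\theta$-Lipschitz. If two points of the ball differ by a vector in the cone, then so do their images, and the difference grows by a factor of at least $1+2\epsilon$. The points whose trajectories never leave the ball thus form a closed set that meets each translate of the expanding subspace at most once. By Fubini's theorem this set is null.

Taking one of the two points to be $0$ shows that every nonzero start in the cone stays in the cone until it exits the ball. Its last point inside has norm bounded below, so the loss there exceeds a fixed positive level. □

### B.2 Proof of Part (ii)

Suppose that $\lambda_*\le0$ along a sequence $\alpha\to M$. We construct $P$. Constants below are uniform along the sequence. Put $\tilde s_\tau=D_\tau s_\tau$. By Lemma 4, the stable solution $m=(a,B)$ at $(t,1)$ is holomorphic on $\operatorname{Re}t>0$ and real for real $t$.

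*Step 1: a consequence of stability.* Let $(x,V)=\sum_{k\ge0}\mathcal K^k(mm^*)$. Then

$$x_\tau\ge|a_\tau|^2s_\tau^\top Vs_\tau,\qquad V=BB^*+\sum_\tau\alpha_\tau x_\tau B\tilde s_\tau\tilde s_\tau^\top B^* .$$

Put $P_1=V^{1/2}$ and $P_2=V^{-1/2}B$. Let $u_\tau$ and $v_\tau$ be the unit vectors along $P_1s_\tau$ and $P_2\tilde s_\tau$, and let

$$l_\tau=|a_\tau|\,\|P_1s_\tau\|\,\|P_2\tilde s_\tau\|,\qquad \theta_\tau=1-ta_\tau=a_\tau s_\tau^\top B\tilde s_\tau .$$

Conjugating the equation for $V$ by $V^{-1/2}$ gives

$$\sum_\tau\alpha_\tau l_\tau^2v_\tau v_\tau^*\preceq I,\qquad \sum_\tau\alpha_\tau l_\tau^2\le M . \tag{6}$$

Also $|\theta_\tau|=l_\tau|u_\tau^*v_\tau|$. In particular, $l_\tau$ and $\theta_\tau$ are bounded.

*Step 2: a determinant bound.* This step follows the idea of Barthe's finiteness criterion [25]. Edmonds' theorem [24] concerns nonnegative weights on a spanning family in $\mathbb R^M$. If their total is $M$ and each subfamily has weight at most its rank, then they are a convex combination of indicators of bases. By Assumption 2, this applies to the weights $M\pi_\tau$ on both $(s_\tau)$ and $(\tilde s_\tau)$.

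Averaging Hadamard's inequality over those bases gives

$$M\sum_\tau\pi_\tau\log\|P_1s_\tau\|\ge\log|\det P_1|-C,$$

and likewise for $P_2$ and $\tilde s_\tau$. Since $P_1P_2=B$ and $l_\tau\le C$, we obtain

$$\log|\det B|+M\sum_\tau\pi_\tau\log|a_\tau|\le C. \tag{7}$$

*Step 3: the inequalities become tight.* For real $t>0$, define

$$\Phi(t)=-\log|\det B|-\sum_\tau\alpha_\tau(\log|a_\tau|+\theta_\tau).$$

By (1), the first term has derivative $\sum_\tau\alpha_\tau a_\tau'(a_\tau^{-1}-t)$. Therefore

$$\Phi'(t)=\sum_\tau\alpha_\tau a_\tau=\frac1t\sum_\tau\alpha_\tau(1-\theta_\tau).$$

At a fixed large $t_1$, Lemma 4 gives $\Phi(t_1)\le C$ and $|t_1a_\tau|\ge1/2$. The function $ta_\tau$ is bounded, holomorphic and zero-free on the right half-plane. Harnack's inequality therefore gives $\big|\log|a_\tau(\epsilon)|\big|\le C_\epsilon$ for each $\epsilon\in(0,t_1)$. By (7), $\Phi(\epsilon)\ge-C-|\alpha-M|C_\epsilon$. Integrating $\Phi'$ yields

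$$\min_{\epsilon\le t\le t_1}\sum_\tau\alpha_\tau(1-\theta_\tau)\le\frac{C+|\alpha-M|C_\epsilon}{\log(t_1/\epsilon)} .$$

Let $\alpha\to M$ and let $\epsilon\to0$ sufficiently slowly. We obtain real points $t$ at which $\sum_\tau\alpha_\tau(1-\theta_\tau)\le o(1)$. At these points, (6) gives

$$\sum_\tau\alpha_\tau\big[(l_\tau-1)^2+2(l_\tau-\theta_\tau)\big]\le M-\alpha+o(1)=o(1).$$

Every term is nonnegative, so $l_\tau\to1$, $\theta_\tau\to1$ and $|u_\tau^\top v_\tau|\to1$. The matrix in (6) is at most $I$ and has trace tending to $M$. Hence

$$M\sum_\tau\pi_\tau v_\tau v_\tau^\top\to I,\qquad M\sum_\tau\pi_\tau u_\tau u_\tau^\top\to I. \tag{8}$$

*Step 4: the common map.* Pass to a subsequence on which $P_1/\|P_1\|\to\bar P_1$ and $P_2/\|P_2\|\to\bar P_2$. Suppose that $U=\ker\bar P_1$ is nonzero. It is proper, since $\|\bar P_1\|=1$. For $s_\tau\notin U$, the vector $u_\tau$ converges into the range of $\bar P_1$, which has dimension $M-\dim U$. Taking the trace of (8) on that range gives

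$$M\,\pi\{\tau:s_\tau\notin U\}\le M-\dim U .$$

This contradicts Assumption 2. So $\bar P_1$ is invertible, and the same argument applies to $\bar P_2$.

Finally, $|u_\tau^\top v_\tau|\to1$ shows that $\bar P_1s_\tau$ is parallel to $\bar P_2D_\tau s_\tau$ for every $\tau$. Thus $P=\bar P_2^{-1}\bar P_1$ is a matrix of the excluded kind. Therefore $\lambda_*>0$ for all $\alpha$ in a neighborhood of $M$. □
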